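# A POINTWISE EXISTENCE CRITERION FOR ANALYTIC NON-SEMICONTINUOUS VARIATIONAL PROBLEMS WITH GENERIC POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet problems for coercive functionals
$$\mathcal F(u)=\int_a^b\big[f_0(x,u(x),u'(x))+h(x,u(x))\big]\,dx,\qquad u(x)\in\mathbb R^d,$$
where $f_0$ is real analytic and superlinear in the last variable, with no convexity, monotonicity or structural assumption. For every such $f_0$ and a generic smooth potential $h$, we prove that the minimum is attained for all intervals and boundary values if and only if the integrand has no *Bolza point*, a local object defined by explicit Poisson brackets. For the same potentials, every minimizer of the relaxed functional is smooth on an open set of full measure. The necessity of the condition holds for all smooth coercive integrands.

**Mathematics Subject Classification.** 49J05, 49J45, 49K15, 49N60.

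**Keywords and phrases.** Non convex integrand, attainment, singular extremal, generic potential, partial regularity.

## 1. Introduction

This paper is devoted to the existence of minimizers of
$$\mathcal F(u)=\int_a^b f(x,u(x),u'(x))\,dx$$
among maps $u\in W^{1,1}(]a,b[,\mathbb R^d)$ with prescribed end values. The integrand is coercive but not convex in the last variable, so that $\mathcal F$ is not weakly lower semicontinuous. Bolza's integrand $(u'^2-1)^2+u^2$ shows that the infimum may fail to be attained. For many other non convex integrands it is always attained. The basic question is to tell the two cases apart by inspecting $f$.

Much is known for $d=1$ (see for instance [12]). For $d>1$ the available theorems give sufficient conditions. For integrands of sum type, Cesari [5] assumes linearity in $u$, and Cellina and Colombo [4] assume concavity. McShane [17] and Raymond [20] exclude oscillations by means of necessary conditions for the relaxed problem; see also [18]. Zagatti [22] assumes that the convex envelope $\overline f$ has a diagonal Hessian in $u'$ and is separately monotone in $u$, and he asks whether these two assumptions can be weakened. In [23] he assumes instead an affinity condition and monotonicity in one component, and shows that these hypotheses are nearly optimal. We know of no condition which is both necessary and sufficient for vectorial integrands without special structure.

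We give such a condition, up to a generic perturbation of the potential. Let $f=f_0+h(x,u)$ be coercive, with $f_0$ real analytic. Our main result (Theorem 5.6) is the following.

> *For every $f_0$ and generic smooth $h$, all Dirichlet problems for $\mathcal F$ have a minimizer if and only if $f$ has no Bolza point.*

Bolza points are introduced in Definition 2.3. They are found by differentiating the Hamiltonian, without solving any differential equation. If there is one, existence fails for an open set of data. If there is none, every relaxed minimizer minimizes $\mathcal F$ and minimizing sequences are strongly compact. In both cases relaxed minimizers are smooth on an open set of full measure (Theorem 5.5), as in Tonelli's theorem for regular integrands.

Genericity is meant in the sense of Mañé [16]: only the potential is perturbed. The dependence on $u'$ is left untouched, so wells may be degenerate or form a continuum, and relaxed minimizers may mix many velocities. Some restriction on $h$ is needed (Section 3). It does not serve to create minimizers, as perturbations do in the generic existence theorems of [24], since Bolza points survive $C^2$-small changes of $h$. Our result does not contain those of [4, 5, 22, 23], which allow less regular integrands and non generic potentials.

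Several ingredients come from control theory. The definition of a Bolza point combines the conditions of Goh [13] and Kelley [15], written in the formalism of Dirac [9]. We derive them from a matrix inequality in the spirit of Jacobson and Speyer [14]. Sufficient conditions for the optimality of a given singular or broken extremal can be found in [7] and [2]. The exclusion of degenerate extremals by counting jets is modelled on [1, 3, 6], where the whole control system is perturbed. Here we must deal with two further difficulties. The Hamiltonian need not be a maximum of finitely many smooth functions, and nothing is known in advance about the set on which a relaxed minimizer oscillates. They are treated in Lemma 4.2 and Lemma 5.3 respectively.

Section 2 contains the hypotheses and the definitions, and Section 3 illustrates them. In Section 4 we show that a Bolza point prevents existence, and in Section 5 we prove the main result. In Section 6 we specialize to functionals of sum type and return to the questions of [22].

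## 2. Setting of the problem, hypotheses and notations

Smooth means $C^\infty$. We write $z=(x,u)\in\mathbb R^{1+d}$, and denote velocities by $\xi$, momenta by $p$, and points of the phase space by $\sigma=(z,p)$. The letters $C$ and $\delta$ denote positive constants, which may change from line to line. The convex hull and the relative interior are denoted by $\operatorname{co}$ and $\operatorname{ri}$. We write $\mathcal P_m$ for the space of polynomials in $z$ of degree at most $m$. To a function $\phi(x,u,p)$ we associate the vector field $\vec\phi=(0,\phi_p,-\phi_u)$. Vector fields act as derivations, so that
$$\vec\phi\,\psi=\phi_p\cdot\psi_u-\phi_u\cdot\psi_p=-\vec\psi\,\phi .$$

**Hypothesis 1.** The function $f:\mathbb R^{1+2d}\to\mathbb R$ is smooth. For every compact interval $J$ there are $r\ge1$, $\beta\ge0$ and a convex nondecreasing function $\theta$, with $\theta(s)/s^r\to+\infty$ as $s\to+\infty$, such that
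$$f(x,u,\xi)\ge\theta(|\xi|)-\beta|u|^r\qquad\text{for } x\in J.$$

**Hypothesis 2.** We have $f=f_0+h$, where $h=h(x,u)$, both $f_0$ and $f$ satisfy Hypothesis 1, and $f_0$ is real analytic.

By *data* we mean a quadruple $(a,b,u_a,u_b)$ with $a<b$. The competing maps are the $u\in W^{1,1}(]a,b[,\mathbb R^d)$ with $u(a)=u_a$ and $u(b)=u_b$. Let $\overline f$ be the convex envelope of $f$ in $\xi$, and $\overline{\mathcal F}$ the corresponding functional. Minimizers of $\overline{\mathcal F}$ are called *relaxed minimizers*.

We set
$$H^\xi(\sigma)=p\cdot\xi-f(z,\xi),\qquad H=\max_\xi H^\xi,\qquad Y^\xi=\partial_x+\overrightarrow{H^\xi}=(1,\xi,f_u(z,\xi)).$$
The *contact set* $\mathcal C(\sigma)$ is the set of $\xi$ realizing the maximum. The *face* is $\mathcal D(\sigma)=\operatorname{co}\mathcal C(\sigma)$, which is the subdifferential of $H(z,\cdot)$ at $p$.

**Remark 2.1.** We shall use the following standard consequences of Hypothesis 1. The sets $\mathcal C(\sigma)$ are compact, locally bounded and upper semicontinuous in $\sigma$. The functions $H$ and $\overline f$ are locally Lipschitz, $\overline f$ is differentiable in $\xi$, and
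$$\Phi(z,\xi)=(z,\overline f_\xi(z,\xi))$$
is continuous. Its fibre over $\sigma=(z,p)$ is $\{z\}\times\mathcal D(\sigma)$. On this fibre $\overline f=p\cdot\xi-H(\sigma)$, and $f=\overline f$ exactly when $\xi\in\mathcal C(\sigma)$. Every $(z,\xi)$ has a *decomposition*
$$\xi=\sum_{i=0}^d\lambda_i\xi_i,\qquad \lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad \xi_i\in\mathcal C(\Phi(z,\xi)),$$
which can be chosen measurably. Adding a potential to $f$ does not change $\mathcal C$, $\mathcal D$ or $\Phi$.

**Definition 2.2.** A *wall of order $k$* is a smooth submanifold $\Sigma$ of the phase space, of codimension $k$, such that $H|_\Sigma$ is smooth and the faces $\mathcal D(\sigma)$, $\sigma\in\Sigma$, have dimension $k$ and vary continuously in the Hausdorff distance.

Near a point of a wall, choose a smooth extension $H_0$ of $H|_\Sigma$, and functions $n=(n_1,\dots,n_k)$ with independent differentials such that $\Sigma=\{n=0\}$. Set
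$$Y=\partial_x+\vec H_0,\qquad \omega_i=Yn_i,\qquad K_{ij}=\vec n_j\,\omega_i. \tag{2.1}$$
If $\sigma\in\Sigma$ and $\xi\in\mathcal C(\sigma)$, the restriction of $H_0-H^\xi$ to $\Sigma$ has a minimum at $\sigma$. Hence, for some $c\in\mathbb R^k$,
$$dH^\xi=dH_0+\sum_jc_j\,dn_j,\qquad Y^\xi=Y+\sum_jc_j\vec n_j\qquad\text{at }\sigma. \tag{2.2}$$
In particular $\xi=\partial_pH_0+\sum_j c_j\partial_pn_j$. Since the face has dimension $k$, the vectors $\partial_pn_j$ are independent, and the affine hull of the face is $\partial_pH_0+\operatorname{span}\{\partial_pn_j\}$.

We say that $\Sigma$ is *involutive at $\sigma$* if $\vec n_jn_i(\sigma)=0$ for all $i,j$. We call it *involutive* if this holds at all its points, that is, if the fields $\vec n_j$ are tangent to it.

**Definition 2.3.** A *Bolza point* of $f$ is a point $\sigma$ of an involutive wall of order $k\ge1$ at which:

- **(B1)** $\omega=0$;
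- **(B2)** the matrix $K$ is positive definite;
- **(B3)** with $\bar c=-K^{-1}Y\omega$, the velocity $\bar\xi=\partial_pH_0+\sum_j\bar c_j\partial_pn_j$ belongs to $\operatorname{ri}\mathcal D(\sigma)\setminus\mathcal C(\sigma)$.

**Remark 2.4.** The definition calls for three comments.

(1) Condition (B1) says that $Y$ is tangent to $\Sigma$ at $\sigma$. The Jacobi identity then gives $K_{ij}-K_{ji}=Y(\vec n_jn_i)=0$, so $K$ is symmetric.

(2) The choice of $H_0$ and $n$ is irrelevant. By involutivity, $\omega|_\Sigma$ does not depend on $H_0$. Replacing $n$ by $Bn$ replaces $\omega|_\Sigma$ by $B\omega$ and, under (B1), $K$ by $BKB^T$. Finally, $Y+\sum\bar c_j\vec n_j$ is the only vector of $Y+\operatorname{span}\{\vec n_j\}$ tangent to $\{n=\omega=0\}$. Replacing $H_0$ by $H_0+\bar c\cdot n$, we may therefore assume that at a given Bolza point
$$Y\omega=0,\qquad\bar\xi=\partial_pH_0. \tag{2.3}$$

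(3) Walls and involutivity do not depend on the potential. For $f=f_0+h$ we take $H_0=H_0^0-h$, where the superscript refers to $f_0$. Then
$$\omega_i=\omega_i^0+h_u\cdot\partial_pn_i,\qquad K_{ij}=K^0_{ij}+h_{uu}[\partial_pn_i,\partial_pn_j]+h_u\cdot\vec n_j(\partial_pn_i). \tag{2.4}$$
By (B2), $\omega|_\Sigma$ is a submersion at a Bolza point. Hence Bolza points persist under $C^2$-small changes of $h$.

## 3. Examples

Consider first
$$f=(|\xi|^2-1)^2+h(x,u),$$
with $h$ bounded below. The face is the closed unit ball for $p=0$ and a point otherwise. The set $\{p=0\}$ is an involutive wall of order $d$. With $n=p$ and $H_0=-h$ we find
$$\omega=h_u,\qquad K=h_{uu},\qquad\bar\xi=-h_{uu}^{-1}h_{xu}.$$
Bolza points thus correspond to nondegenerate local minima of $h(x,\cdot)$ which move with speed less than one. Bolza's example is the case $d=1$, $h=u^2$.

For $d=1$ and $h=u^4$ there is no Bolza point. Nevertheless, with zero boundary values, the infimum is zero and is not attained. Hence the criterion cannot hold for every potential.

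Now let $d=2$ and add a magnetic term:
$$f=(|\xi|^2-1)^2+\alpha(u_1\xi_2-u_2\xi_1)+h(x,u),\qquad\alpha\ne0 .$$
The nontrivial faces lie over the zero set of $n=(p_1+\alpha u_2,\,p_2-\alpha u_1)$. Since $\vec n_2n_1=2\alpha$, this wall is nowhere involutive. By Theorem 5.6, for generic $h$ bounded below, all Dirichlet problems have a minimizer. This holds however small $\alpha$ is, and also when $h$ has deep nondegenerate minima.

Further examples are given in Section 6.

## 4. The non-existence result

In this section we assume only Hypothesis 1. We first collect some known facts.

**Lemma 4.1.** *For all data, relaxed minimizers exist and $\min\overline{\mathcal F}=\inf\mathcal F$. Let $u$ be a relaxed minimizer and let $O$ be the set of points of $[a,b]$ near which $u$ is Lipschitz.*

*(i) The set $O$ has full measure. It contains every point having a one-sided neighbourhood on which $u$ is Lipschitz.*

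*(ii) The map $\Phi(x,u,u')$ agrees almost everywhere with a curve $\gamma$ which is locally Lipschitz on $O$. For every measurable decomposition $(\lambda_i,\xi_i)$ of $(x,u,u')$,*
$$\gamma'=\sum_i\lambda_iY^{\xi_i}(\gamma)\qquad\text{a.e.} \tag{4.1}$$

*Proof.* Existence follows from the direct method. Item (i) follows from the theorem of Clarke and Vinter [8]: for a locally Lipschitz integrand, convex and superlinear in $\xi$, a minimizer is Lipschitz near every point $\tau$ such that $|u(t)-u(s)|/(t-s)$ has finite lower limit as $s,t\to\tau$ with $s\le\tau\le t$, $s\neq t$. To absorb the term $-\beta|u|^r$, we apply it to $\overline f$ plus a nonnegative function of $u$ vanishing near the range of the minimizer.

On a compact interval $J\subset O$ we have
$$\overline f(x,u+w,u'+\eta)\le\ell(x,w,\eta)\doteq\sum_i\lambda_if(x,u+w,\xi_i+\eta), \tag{4.2}$$
with equality at $w=\eta=0$. So $w=0$ minimizes $\int_J\ell(x,w,w')\,dx$ among Lipschitz maps vanishing on $\partial J$. The du Bois-Reymond lemma gives (ii).

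Finally, cover almost all of $O$ by non overlapping compact intervals $J_j\subset O$, $j\ge1$, and fix $\epsilon>0$. The classical relaxation theorem [11] gives Lipschitz maps $u_j$ on $J_j$, equal to $u$ on $\partial J_j$, such that $|u_j-u|\le1$ and
$$\int_{J_j}f(x,u_j,u_j')\,dx\le\int_{J_j}\overline f(x,u,u')\,dx+2^{-j}\epsilon .$$
By Hypothesis 1, $\sum_j\int_{J_j}|u_j'|\,dx<\infty$. Hence the $u_j$ glue to a competing map, on which $\mathcal F$ is at most $\overline{\mathcal F}(u)+\epsilon$. ∎

We call $\gamma$ the *phase curve* of $u$.

For the rest of the section we fix a Bolza point $\sigma_0=(z_0,p_0)$, $z_0=(x_0,u_0)$, normalized by (2.3). We write $K=K(\sigma_0)$ and $v_j=\partial_pn_j(\sigma_0)$. Let $\Pi:\mathbb R^d\to\mathbb R^k$ be a linear map sending $v_1,\dots,v_k$ to the canonical basis. Since the $v_j$ are independent, there is a smooth retraction
$$\sigma=(z,p)\mapsto\sigma^*=(z,p^*)\in\Sigma,\qquad|p-p^*|\le C|n(\sigma)|,$$
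defined near $\sigma_0$.

**Lemma 4.2.** *Let $u$ be a relaxed minimizer, set $y=\Pi(u'-\bar\xi)$, and evaluate $n$ and $\omega$ along its phase curve. At almost every point where $\gamma$ is close enough to $\sigma_0$,*
$$u'=\bar\xi+\sum_jy_jv_j+o(1),\qquad\omega'=Ky+o(1), \tag{4.3}$$
$$n'=\omega+o(1)|n|^{1/2},\qquad n\cdot y\ge\delta|n|. \tag{4.4}$$
*Here $o(1)$ tends to zero with $|\gamma-\sigma_0|$, uniformly in $u$. Moreover $V=n\cdot K^{-1}\omega$ satisfies*
$$V'\ge\delta\big(|\omega|^2+|n|\big),\qquad V'\ge\delta|V|^{2/3}. \tag{4.5}$$

*Proof.* By (4.1) and averaging, it is enough to prove (4.3) and (4.4) for $\sigma$ near $\sigma_0$ and $\xi\in\mathcal C(\sigma)$, with $\xi$ in place of $u'$ and $Y^\xi$ in place of $d/dx$.

At $\sigma=\sigma_0$, formulas (4.3) hold without error, by (2.2) and (2.3). They follow for nearby $\sigma$ by the upper semicontinuity of $\mathcal C$.

The function $G=H_0-H^\xi$ is nonnegative on $\Sigma$. Every $\xi'\in\mathcal D(\sigma^*)$ is a subgradient of $H(z,\cdot)$ at $p^*$, so
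$$0\le G(\sigma^*)=H(\sigma^*)-H(\sigma)+(p-p^*)\cdot\xi\le(p-p^*)\cdot(\xi-\xi'). \tag{4.6}$$
We make two choices of $\xi'$, using the fact that $\mathcal D(\sigma^*)\to\mathcal D(\sigma_0)$.

Suppose $n\ne0$. By (B3), the point $\bar\xi+2\delta\sum_j n_jv_j/|n|$ lies in $\mathcal D(\sigma_0)$ for a fixed small $\delta$. Take $\xi'$ within $o(1)$ of it. Since $(p-p^*)\cdot v_j=n_j+o(1)|n|$, inequality (4.6) gives $n\cdot y\ge(2\delta-o(1))|n|$. This proves the second part of (4.4).

Next take $\xi'$ within $o(1)$ of $\xi$. Then (4.6) gives $G(\sigma^*)=o(1)|n|$. A nonnegative function with bounded $C^2$ norm satisfies $|dG|\le C\sqrt G$ on compact subsets of its domain. We apply this on $\Sigma$, to which $\vec n_i$ is tangent, and obtain $\vec n_iG(\sigma^*)=o(1)|n|^{1/2}$. The same bound holds at $\sigma$, because $|\sigma-\sigma^*|\le C|n|$. The first part of (4.4) now follows from
$$Y^\xi n_i=\omega_i-\vec Gn_i=\omega_i+\vec n_iG .$$

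Finally,
$$V'=\omega\cdot K^{-1}\omega+n\cdot y+o(1)\big(|\omega||n|^{1/2}+|n|\big),$$
while $|V|\le C(|\omega|^2+|n|)^{3/2}$. This gives (4.5). ∎

The second tool is an approximate calibration.

**Lemma 4.3.** *There are a cubic polynomial $S(z)$ with $S_u(z_0)=p_0$, and a nonnegative symmetric form $Q$ on $\mathbb R^{1+d}$ with kernel $\mathbb R(1,\bar\xi)$, such that, with $\zeta=z-z_0$,*
$$n(z,S_u)=O(|\zeta|^3),\qquad -S_x-H(z,S_u)=\tfrac12Q(\zeta,\zeta)+O(|\zeta|^3). \tag{4.7}$$

*Proof.* Put $n_0=\omega_0=0$. For $0\le i,j\le k$ set $H_i=H_0+n_i$ and $X_i=(1,\partial_pH_i)$. A direct computation and involutivity give
$$\partial_zH_i\cdot X_j-\partial_zH_j\cdot X_i=\omega_i-\omega_j+\vec n_jn_i=\omega_i-\omega_j\qquad\text{on }\Sigma. \tag{4.8}$$
From now on we evaluate at $\sigma_0$. There the $X_i$ are linearly independent and (4.8) vanishes. So there is a symmetric matrix $R$ with $RX_i=-\partial_zH_i$ for all $i$.

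Let $\Lambda\zeta=(\zeta,(R\zeta)_u)$, where subscripts denote components. Then $\Lambda X_j=Y+\vec n_j$. Moreover $dH_i(\Lambda\zeta)=-(R\zeta)_x$ does not depend on $i$, so $\Lambda\zeta$ is tangent to $\Sigma$. Set
$$q_i=-D^2H_i[\Lambda\,\cdot,\Lambda\,\cdot],\qquad l_i=d\omega_i\circ\Lambda .$$
Differentiating (4.8) along $\Lambda\zeta$, we find
$$q_j(X_i,\cdot)-q_i(X_j,\cdot)=l_i-l_j. \tag{4.9}$$
We have $l_i(X_0)=0$ by (2.3), and $l_i(X_j)=K_{ij}$ for $i,j\ge1$. Therefore
$$Q(\zeta,\zeta)=\sum_{i,j\ge1}(K^{-1})_{ij}\,l_i(\zeta)l_j(\zeta)+\operatorname{dist}\big(\zeta,\operatorname{span}\{X_0,\dots,X_k\}\big)^2$$
has kernel $\mathbb RX_0$, and $Q(X_i,\cdot)=l_i$ for $0\le i\le k$.

By (4.9), the forms $T_i=q_i-Q$ satisfy $T_i(X_j,\cdot)=T_j(X_i,\cdot)$. Completing the $X_i$ to a basis, we obtain a symmetric trilinear form $T$ with $T(X_i,\cdot,\cdot)=T_i$. Choose $S$ with
$$DS(z_0)=(-H(\sigma_0),p_0),\qquad D^2S(z_0)=R,\qquad D^3S=T.$$
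Each function $-S_x-H_i(z,S_u)$ vanishes at $z_0$ together with its gradient, and its Hessian there is $q_i-T_i=Q$. Taking differences gives the first part of (4.7). The second part follows because $H-H_0$ is Lipschitz and vanishes on $\Sigma$, so that $|H-H_0|\le C|n|$. ∎

**Theorem 4.4.** *Assume Hypothesis 1. If $f$ has a Bolza point, there is a nonempty open set of data for which $\mathcal F$ has no minimizer.*

*Proof.* **Step 1.** Put $L=\overline f-S_x-S_u\cdot\xi$. Its integral differs from $\overline{\mathcal F}$ by a constant depending only on the data. By (4.7), for $z$ near $z_0$ and every $\xi$,
$$L(z,\xi)\ge\tfrac12Q(\zeta,\zeta)-C|\zeta|^3. \tag{4.10}$$
Let $\hat\xi(z)$ be the value of $\partial_pH_0$ at the point $(z,S_u(z))^*$. By (2.3), (B3) and the continuity of the faces, $\hat\xi(z)$ lies in the face over that point. Hence (4.7) also gives
$$L(z,\hat\xi(z))=\tfrac12Q(\zeta,\zeta)+O(|\zeta|^3). \tag{4.11}$$
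Let $\hat u$ solve $\hat u'=\hat\xi(x,\hat u)$ with $\hat u(x_0)=u_0$. For small $\epsilon>0$ consider the open set of data defined by
$$\epsilon<x_0-a<2\epsilon,\qquad\epsilon<b-x_0<2\epsilon,\qquad|u_a-\hat u(a)|+|u_b-\hat u(b)|<\epsilon^4 .$$
Let $u$ be any relaxed minimizer for such data. All estimates below are uniform in the data and in $u$, as $\epsilon\to0$.

Compare $u$ with $\hat u$ plus an affine correction. The correction has slope $O(\epsilon^3)$, and along this competitor $\zeta=(x-x_0)(1,\bar\xi)+O(\epsilon^2)$. So (4.11) yields
$$\int_a^bL(x,u,u')\,dx\le C\epsilon^4,\qquad\overline{\mathcal F}(u)\le C\epsilon. \tag{4.12}$$

**Step 2.** Let $s$ be the mean value of $|u'|$. By (4.12), Hypothesis 1 and Jensen's inequality, $s^r\le C+C(\epsilon s)^r$. Thus $s\le C$, and $|\zeta|\le C\epsilon$ on the graph of $u$.

By (4.12), $L(x,u,u')\le C\epsilon^3$ on a set of positive measure. The function $L(z_0,\cdot)$ is nonnegative and vanishes exactly on $\mathcal D(\sigma_0)$. By superlinearity and the continuity of $\Phi$, it follows that $\gamma=\sigma_0+o(1)$ at some point of $O$.

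By (4.1), $|\gamma'|\le C$ as long as $|\gamma-\sigma_0|\le1$. Hence $\gamma=\sigma_0+o(1)$ and $|u'|\le C$ on the whole component of $O$ containing that point. By Lemma 4.1(i), this component is $[a,b]$. Thus Lemma 4.2 applies on $[a,b]$.

Set $w=u-u_0-(x-x_0)\bar\xi$, so that $y=\Pi w'$. From (4.10) and (4.12) we get $\int_a^b|w|^2dx\le C\epsilon^4$. Since $|w'|\le C$,
$$\sup|w|\le C\epsilon^{4/3}=o(\epsilon). \tag{4.13}$$

**Step 3.** Let $M=\sup|n|$ and $\mu=M+\epsilon^2$. Integrating (4.3) and (4.4), and using (4.13), we obtain
$$\omega(x)=\omega(a)+o(\epsilon),\qquad n(x)=n(a)+(x-a)\omega(a)+o(\mu).$$
So $n$ is affine up to $o(\mu)$. Consequently
$$\epsilon\sup|\omega|\le CM+o(\mu),\qquad\epsilon\|n'\|_\infty\le C\mu,\qquad\int_a^b|n|\,dx\ge\delta\epsilon M-o(\epsilon\mu).$$
On the other hand, (4.4) and an integration by parts give
$$\delta\int_a^b|n|\,dx\le\int_a^bn\cdot\Pi w'\,dx\le C\sup|w|\,\big(M+\epsilon\|n'\|_\infty\big)=o(\epsilon\mu).$$
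Hence $M=o(\mu)$. It follows that $M=o(\epsilon^2)$, $\sup|\omega|=o(\epsilon)$ and $\sup|V|=o(\epsilon^3)$.

**Step 4.** By (4.5), $V$ is nondecreasing, and $(V^{1/3})'\ge\delta$ where $V\ne0$. So $\{V<0\}$ and $\{V>0\}$ are intervals of length $o(\epsilon)$, and $V$ vanishes on an interval of length at least $\epsilon$. There $n=\omega=0$ by (4.5). Then (4.3) gives $y=o(1)$ and $u'=\bar\xi+o(1)$.

By (B3), $f(z_0,\bar\xi)>\overline f(z_0,\bar\xi)$. Therefore, for small $\epsilon$, every relaxed minimizer satisfies $\mathcal F(u)>\overline{\mathcal F}(u)$. By Lemma 4.1, a minimizer of $\mathcal F$ would be a relaxed minimizer with $\mathcal F(u)=\overline{\mathcal F}(u)$. So none exists. ∎

## 5. The existence result

From now on we assume Hypothesis 2. Analyticity enters only through the next lemma.

**Lemma 5.1.** *The space of the variables $(z,\xi)$ is covered by countably many analytic submanifolds, called cells, which depend only on $f_0$ and have the following properties.*

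*(i) Every cell $Z$ carries an analytic decomposition $(\lambda_i,\xi_i)$. The maps $P=\overline f_\xi|_Z$ and $A=\sum_i\lambda_i\partial_uf_0(z,\xi_i)$ extend analytically to a neighbourhood of $Z$.*

*(ii) A non open cell lies either in a hyperplane $x=\mathrm{const}$, or in the zero set of an analytic function $\phi$ defined near it. In the latter case, either $\phi_\xi$ never vanishes, or $\phi$ is independent of $\xi$ and $\phi_u$ never vanishes.*

*(iii) On an open cell $Z$ the function $\overline{f_0}$ is analytic, and $\Phi(Z)$ lies in a wall $\Sigma_Z$. This wall is either involutive or involutive at no point, and it admits globally defined $H_0$ and $n$. If its order is positive, then $\xi\in\operatorname{ri}\mathcal D(\Phi(z,\xi))\setminus\mathcal C(\Phi(z,\xi))$ for all $(z,\xi)\in Z$.*

*If $f_0$ is a polynomial, finitely many cells suffice, and all these objects, formed for $f_0$, are semialgebraic.*

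*Proof.* We work with $f_0$ and cover the space by bounded boxes. Over a box, the relevant momenta and contact points stay bounded. Hence all sets and maps below are globally subanalytic. If $f_0$ is a polynomial they are semialgebraic, and no boxes are needed. Both classes admit definable choice, the fibre dimension formula, and finite decompositions into analytic cells adapted to given sets and functions [10]. Each such cell is an analytic graph over an open subset of a coordinate subspace.

Partition the relevant part of the phase space into cells $\Sigma$ on which $H$ is analytic and $\mathcal D$ has constant dimension $k$. An upper semicontinuous compact valued map on a cell is continuous on a dense set, by Fort's theorem. Its discontinuity set is subanalytic, and therefore has lower dimension. Refining by induction on the dimension, we may assume that $\mathcal D|_\Sigma$ is continuous for every $\Sigma$.

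The set $\Phi^{-1}(\Sigma)$ has dimension $\dim\Sigma+k\le2d+1$, with equality exactly when $\Sigma$ is a wall. After a further refinement, every wall of the partition is involutive or nowhere involutive. If $k\ge1$, the relative boundary of $\mathcal D(\sigma)$ has dimension less than $k$. So does $\mathcal C(\sigma)$, since an analytic superlinear function is not affine on any segment. The union of these sets over $\sigma\in\Sigma$ thus has dimension less than $2d+1$.

Now choose a subanalytic decomposition. Partition the box into cells adapted to all the sets above, on which the decomposition and $\overline{f_0}$ are analytic. Items (i) and (iii) follow, the extensions being provided by the graph structure of the cells. For (ii), order the coordinates as $(x,u,\xi)$. On a non open cell, some coordinate is an analytic function of the preceding ones, which range over an open set. ∎

We next derive necessary conditions on open cells.

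**Proposition 5.2.** *Let $u$ be a relaxed minimizer, and let $Z$ be an open cell whose wall has order $k\ge1$. Suppose that $E_Z=\{x:(x,u,u')\in Z\}$ has positive measure. Then $\Sigma_Z$ is involutive. For almost every $x\in E_Z$ there is $c\in\mathbb R^k$ such that, at $\gamma(x)$,*
$$\omega=0,\qquad K\ge0,\qquad\gamma'=Y+\sum_jc_j\vec n_j,\qquad Y\omega+Kc=0. \tag{5.1}$$

*Proof.* By exhaustion, it suffices to consider the set $E$ of points of a compact interval $J=[a',b']\subset O$ at which $(x,u,u')$ lies in a given compact subset of $Z$.

**Step 1.** For $x\in E$, replace the majorant $\ell$ in (4.2) by $\overline f(x,u+w,u'+\eta)$, which is smooth for small $(w,\eta)$. The first variation gives $\gamma'=(1,u',\overline f_u)$ almost everywhere on $E$. Let $q(x;w,\eta)$ be the Hessian form of $\ell(x,\cdot,\cdot)$ at the origin. Its coefficients are bounded, and $\int_Jq(x;w,w')\,dx\ge0$ for all Lipschitz $w$ vanishing on $\partial J$.

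For $a'<t<b'$ set
$$W(t,w_0)=\inf\Big\{\int_{a'}^tq(x;w,w')\,dx:\ w\text{ Lipschitz},\ w(a')=0,\ w(t)=w_0\Big\}.$$
An affine competitor bounds $W$ from above, and an affine continuation to zero at $b'$ bounds it from below. Thus $|W(t,w_0)|\le C_t|w_0|^2$. Moreover $W(t,\cdot)$ inherits the parallelogram law from $q$. Hence $W(t,w)=R(t)w\cdot w$ for a symmetric $d\times d$ matrix $R(t)$.

For constant vectors $w,\eta$ and small $s>0$,
$$W(t+s,w+s\eta)\le W(t,w)+\int_t^{t+s}q(x;w+(x-t)\eta,\eta)\,dx .$$
Taking $\eta=0$, we see that $R(t)-Ct\,\mathrm{Id}$ is nonincreasing, so $R$ is differentiable almost everywhere. Dividing by $s$ and letting $s\to0$, we find that almost everywhere on $E$
$$\overline f_{uu}w\cdot w+2(\overline f_{\xi u}w-Rw)\cdot\eta+\overline f_{\xi\xi}\eta\cdot\eta\ \ge\ R'w\cdot w\qquad\forall\,w,\eta. \tag{5.2}$$

**Step 2.** For fixed $w$, the left side of (5.2) is a quadratic polynomial in $\eta$ which is bounded below. At a minimum point,
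$$\overline f_{\xi u}w+\overline f_{\xi\xi}\eta=Rw,\qquad\text{that is,}\qquad d\Phi(0,w,\eta)=(0,w,Rw). \tag{5.3}$$
So $(0,w,Rw)$ is tangent to $\Sigma_Z$ for all $w$. This means that
$$\partial_un_i+R\,\partial_pn_i=0\qquad\text{a.e. on }E. \tag{5.4}$$
Thus $\vec n_i=(0,\partial_pn_i,R\,\partial_pn_i)$ is tangent to $\Sigma_Z$ at $\gamma(x)$. By Lemma 5.1(iii), the wall is involutive.

The argument which gave (2.2), applied to $\overline f$, shows that
$$(-\overline f_z,\xi)=\big(dH_0\big)\circ\Phi+\sum_jc_j\,\big(dn_j\big)\circ\Phi\qquad\text{on }Z, \tag{5.5}$$
with smooth coefficients $c_j(z,\xi)$. Hence $\gamma'=Y+\sum c_j\vec n_j$ almost everywhere on $E$. Identities valid on $E$ may be differentiated at almost every point of $E$. From $n(\gamma)=0$ we get $\omega(\gamma)=0$, and from this $Y\omega+Kc=0$.

**Step 3.** Fix such a point, freeze $c$, and put $H_c=H_0+c\cdot n$. Given $e\in\mathbb R^k$, let $\nu=e\cdot n$ and $w=\nu_p$, so that $(0,w,Rw)=\vec\nu$ by (5.4). Take $\eta$ as in (5.3). The left side of (5.2) then equals
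$$\overline f_{uu}w\cdot w+(\overline f_{\xi u}w-Rw)\cdot\eta=-D^2H_c[\vec\nu,\vec\nu].$$
To see the last equality, differentiate (5.5) along $(0,w,\eta)$ and pair the result with $\vec\nu$. The derivatives of the $c_j$ drop out, since $dn_j(\vec\nu)=0$.

Differentiating (5.4) gives $R'w\cdot w=-D^2\nu[\gamma',\vec\nu]$. So (5.2) becomes
$$0\le D^2\nu[\gamma',\vec\nu]-D^2H_c[\vec\nu,\vec\nu]=\vec\nu\,\big(\nu_x+\vec H_c\nu\big).$$
On the wall we have $\nu_x+\vec H_c\nu=e\cdot\omega$, and $\vec\nu$ is tangent to the wall. Hence the right side equals $Ke\cdot e$. ∎

It remains to exclude the non open cells and the case $\det K=0$. Each leads to an overdetermined system, but one which holds only on a measurable set and involves a measurable velocity. The next lemma turns such a solution into a formal power series solution. Its proof uses the dimension reduction of Morse [19]; see [21] for a related argument in analytic control theory. A function is *flat* at a point if it vanishes there with all its derivatives.

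**Lemma 5.3.** *Let $\gamma$ be a Lipschitz curve with first component $x$, let $y$ be a measurable vector function, and put $\mu=(\gamma,y)$. Let $B$ and $\psi$ be smooth maps on an open set. Suppose that*
$$\gamma'=B(\mu),\qquad\psi(\mu)=0$$
*on a set $E$ of positive measure. Then there are $x_0\in E$ and a smooth curve $\tilde\mu=(\tilde\gamma,\tilde y)$, with $\tilde\mu(x_0)=\mu(x_0)$, such that $\tilde\gamma'-B(\tilde\mu)$ and $\psi(\tilde\mu)$ are flat at $x_0$.*

*Proof.* Let $M$ be a submanifold of least dimension $D$ such that $E\cap\mu^{-1}(M)$ has positive measure, and replace $E$ by this set. Since $\mu$ is injective, $D\ge1$.

A smooth function on a chart of $M$ which vanishes at $\mu(x)$ for almost every $x\in E$ is flat at $\mu(x)$ for almost every $x\in E$. Indeed its noncritical zeros form a submanifold of dimension $D-1$. So its first derivatives vanish at $\mu(x)$ for almost every $x\in E$, and we can iterate.

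Let $\pi$ be the restriction to $M$ of the projection $(\gamma,y)\mapsto\gamma$. Shrinking $E$, we may assume that $d\pi$ has constant rank on $\mu(E)$. We may also assume that $\mu(E)$ lies in a chart with coordinates $(s,\tau)$, where $s$ consists of as many components of $\pi$ as this rank. Then $\partial_\tau\pi$ vanishes on $\mu(E)$, and so is flat at $\mu(x)$ for almost every $x\in E$.

A finite measure on $\mathbb R^D$ has positive lower $D$-dimensional density at almost every point, with respect to itself. Apply this to the image under $\mu$ of Lebesgue measure on $E$. For almost every $x\in E$ and all small $\rho$, we find $x'\in E$ with
$$|\mu(x')-\mu(x)|\le\rho,\qquad|x'-x|\ge\delta_x\rho^D .$$
By the flatness of $\partial_\tau\pi$ and the Lipschitz continuity of $\gamma$,
$$\gamma(x')-\gamma(x)=\partial_s\pi(\mu(x))\big(s(x')-s(x)\big)+O(|x'-x|^2)+O(\rho^{D+1}).$$
Divide by $x'-x$ and let $\rho\to0$. We obtain $B=\partial_s\pi\,B^s$ at $\mu(x)$, where $B^s$ collects the components of $B$ corresponding to $s$.

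Hence $B-\partial_s\pi\,B^s$ and $\psi|_M$ are both flat at some $\mu(x_0)$. The solution of $s'=B^s(s,\tau)$, $\tau'=0$ through this point is the required curve. ∎

**Proposition 5.4.** *There is a set $\mathcal G\subset C^\infty(\mathbb R^{1+d})$, depending only on $f_0$, with the following properties.*

*(i) It is a countable intersection of open dense sets, both in the compact-open and in the Whitney $C^\infty$ topology. For every smooth $h$ and every $m\ge2d+3$, we have $h+\pi\in\mathcal G$ for Lebesgue almost every $\pi\in\mathcal P_m$.*

*(ii) Let $h\in\mathcal G$ satisfy Hypothesis 2, and let $u$ be a relaxed minimizer for any data. Then $E_Z=\{x:(x,u,u')\in Z\}$ is negligible for every non open cell $Z$. If $Z$ is open and $\Sigma_Z$ is involutive of positive order, then $\det K(\gamma)\ne0$ almost everywhere on $E_Z$.*

*Proof.* **Step 1.** Given a cell $Z$, consider the equation
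$$\frac{d}{dx}P(x,u,u')=A(x,u,u')+h_u(x,u). \tag{5.6}$$
If $Z$ is not open and $x$ is not constant on it, we couple (5.6) with
$$\phi(x,u,u')=0. \tag{5.7}$$
If $Z$ is open and its wall is involutive of order $k\ge1$, we couple (5.6) with
$$K\big(x,u,P(x,u,u')\big)\,e(x)=0, \tag{5.8}$$
where $K$ is given by (2.4) and one chosen component of $e(x)\in\mathbb R^k$ equals $1$. In this way we obtain countably many systems.

Let $N=2d+2$. For each system, require that the equations and their first $N-1$ derivatives hold at a point $x_0$. This is a finite set of smooth equations in the following unknowns:

- the point $z_0=(x_0,u(x_0))$;
- the Taylor polynomial $\tau\in\mathcal P_{N+1}$ of $h$ at $z_0$;
- the derivatives of $u$ of orders $1,\dots,N+1$ at $x_0$;
- in the case (5.8), the derivatives of orders $0,\dots,N-1$ of the $k-1$ free components of $e$.

These equations have independent differentials. To see this, vary $h$ by
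$$\alpha(x)\cdot w+\tfrac12\Theta(x)w\cdot w,\qquad w=u-u(x),$$
with $\Theta$ symmetric. The right side of (5.6) changes by the arbitrary function $\alpha(x)$. If $\alpha=0$, equation (5.6) is unchanged, while by (2.4) the $i$-th component of (5.8) changes by $\partial_pn_i\cdot\Theta(x)\sum_je_j\partial_pn_j$. This change is arbitrary too, because the $\partial_pn_i$ are independent and $e\neq0$. The equations coming from (5.7) do not involve $h$. They are triangular, since the $j$-th derivative of (5.7) has leading term $\phi_\xi\cdot u^{(j+1)}$ or $\phi_u\cdot u^{(j)}$.

In both cases, the number of equations exceeds the number of unknowns other than $(z_0,\tau)$ by $N-d=d+2$. The solutions therefore form a manifold of dimension $\dim\mathcal P_{N+1}-1$. Let $\mathcal E$ be the union of the projections of these manifolds on the variables $(z_0,\tau)$. Denoting by $T_zh\in\mathcal P_{N+1}$ the Taylor polynomial of $h$ at $z$, we define
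$$\mathcal G=\{h:\ (z,T_zh)\notin\mathcal E\ \text{ for all } z\}.$$

**Step 2.** Let $\pi\in\mathcal P_{N+1}$. If $h+\pi\notin\mathcal G$, then $\pi=\tau-T_zh$ for some $(z,\tau)\in\mathcal E$. Such polynomials lie in countably many smooth images of manifolds of dimension $\dim\mathcal P_{N+1}-1$, so they form a null set. The statement for larger degrees follows from Fubini's theorem.

The set $\mathcal E$ is a countable union of compact sets. Avoiding one of them is an open condition on $h$. It is also a dense condition: add $\chi\pi$ to $h$, with $\pi$ small and outside the null set, and $\chi$ a cutoff function equal to $1$ near the relevant points $z$. This proves (i).

**Step 3.** Suppose that (ii) fails for a cell $Z$. Then $x$ is not constant on $Z$. Use in (4.1) a decomposition which coincides on $E_Z$ with that of Lemma 5.1(i). Writing $\gamma=(z,p)$ and $\xi=u'$, we have
$$\gamma'=(1,\xi,A(z,\xi)+h_u(z)),\qquad p=P(z,\xi)$$
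on a set of positive measure contained in a compact interval of $O$. On that set we also have $\phi(z,\xi)=0$, or else $K(z,P(z,\xi))e=0$ for a measurable $e$ with a fixed component equal to $1$.

Apply Lemma 5.3 with $y=\xi$ or $y=(\xi,e)$. It provides smooth functions which solve one of the systems of Step 1 to infinite order at a point. Hence $h\notin\mathcal G$, a contradiction. ∎

We can now describe all relaxed minimizers.

**Theorem 5.5.** *Assume Hypothesis 2 with $h\in\mathcal G$, and let $u$ be a relaxed minimizer for any data. There are disjoint open sets $O_R,O_B\subset\,]a,b[$, whose union has full measure, on which $u$ is smooth, and such that:*

*(i) on $O_R$ we have $\mathcal D(\gamma)=\{u'\}$, and hence $f(x,u,u')=\overline f(x,u,u')$;*

*(ii) for $x\in O_B$, $\gamma(x)$ is a Bolza point of one of the walls $\Sigma_Z$, with $\bar\xi=u'(x)$, and hence $f(x,u,u')>\overline f(x,u,u')$.*

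*In particular, $u$ minimizes $\mathcal F$ if and only if $O_B$ is empty.*

*Proof.* By Proposition 5.4, almost every $x_0\in\,]a,b[$ belongs to $O\cap E_Z$ for some open cell $Z$, and is a density point of $E_Z$. It suffices to show that almost every such $x_0$ has a neighbourhood on which $u$ is smooth and either (i) or (ii) holds.

If $\Sigma_Z$ has order zero, it is an open set over which the faces are points. Near $x_0$ the curve $\gamma$ stays in it and solves $\gamma'=Y(\gamma)$. So $u$ is smooth there and (i) holds.

Suppose that the order is positive. By Propositions 5.2 and 5.4, we may assume that (5.1) holds at $x_0$ with $K$ positive definite. Then $c=\bar c$ and $u'(x_0)=\bar\xi$. By Lemma 5.1(iii), $\gamma(x_0)$ is a Bolza point.

By Lemma 4.2, the function $V$ is nondecreasing near $x_0$. It vanishes almost everywhere on $E_Z$, hence at points arbitrarily close to $x_0$ on both sides. So $V=0$ near $x_0$, and there $n=\omega=0$ by (4.5). By (4.1) and (2.2), $\gamma'$ lies in $Y+\operatorname{span}\{\vec n_j\}$. Since $\omega'=0$, the curve $\gamma$ solves the smooth equation
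$$\gamma'=\Big(Y-\sum_j(K^{-1}Y\omega)_j\,\vec n_j\Big)(\gamma).$$
Thus $u$ is smooth near $x_0$. Conditions (B2) and (B3) are open along the wall, so (ii) holds near $x_0$.

The last assertion follows from Lemma 4.1. ∎

This brings us to the main result.

**Theorem 5.6.** *Assume Hypothesis 2 with $h\in\mathcal G$. The following are equivalent.*

*(a) The functional $\mathcal F$ has a minimizer for all data.*

*(b) The functional $\mathcal F$ has a minimizer for a dense set of data.*

*(c) The integrand $f$ has no Bolza point.*

*(d) For all data, every relaxed minimizer minimizes $\mathcal F$, and every minimizing sequence of $\mathcal F$ or of $\overline{\mathcal F}$ is relatively compact in the strong topology of $W^{1,1}$.*

*Proof.* Clearly (d) implies (a) and (a) implies (b). By Theorem 4.4, (b) implies (c).

Assume (c). By Theorem 5.5, every relaxed minimizer $u$ satisfies $\mathcal D(\gamma)=\{u'\}$ almost everywhere, and minimizes $\mathcal F$.

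By Lemma 4.1, a minimizing sequence $(u_j)$ of $\mathcal F$ is also minimizing for $\overline{\mathcal F}$. Up to a subsequence, a minimizing sequence of $\overline{\mathcal F}$ converges uniformly to a relaxed minimizer $u$. Its derivatives are equi-integrable and generate a Young measure $(\nu_x)$ with barycentre $u'(x)$, and
$$\int_a^b\!\!\int\overline f(x,u,\xi)\,d\nu_x(\xi)\,dx\le\overline{\mathcal F}(u).$$
So equality holds in Jensen's inequality, and $\nu_x$ is carried by $\mathcal D(\gamma(x))=\{u'(x)\}$. Hence $u_j'\to u'$ in measure, and therefore in $L^1$. ∎

For polynomial integrands the criterion is algebraic.

**Corollary 5.7.** *Let $f_0$ be a polynomial satisfying Hypothesis 1. Then $\mathcal G$ contains a set which is open and dense in the Whitney topology. Moreover, for every $m\ge2d+3$ there are a proper algebraic subset $\mathcal N\subset\mathcal P_m$ and a semialgebraic set $\mathcal S\subset\mathcal P_m$ with the following property. If $h\in\mathcal P_m\setminus\mathcal N$ and $f_0+h$ satisfies Hypothesis 1, then $\mathcal F$ has a minimizer for all data if and only if $h\in\mathcal S$.*

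*Proof.* By Lemma 5.1, the set $\mathcal E$ is semialgebraic, so its closure has the same dimension. The potentials whose jets avoid this closure form a Whitney open set. It is dense, by Step 2 of Proposition 5.4 and the Baire property of the Whitney topology.

The set $\mathcal P_m\setminus\mathcal G$ is semialgebraic and negligible, so it lies in a proper algebraic set $\mathcal N$. Let $\mathcal S$ be the set of $h\in\mathcal P_m$ for which none of the finitely many walls $\Sigma_Z$ contains a Bolza point. It is semialgebraic by the Tarski–Seidenberg theorem. Theorems 4.4 and 5.5 give the equivalence. ∎

## 6. Removing the diagonal and monotonicity assumptions

We finally consider integrands of sum type,
$$f(x,u,\xi)=g(\xi)+h(x,u).$$
Contact sets and faces now depend only on $p$. Since $\partial_zH^\xi$ does not depend on $\xi$, formula (2.2) shows that $\partial_zn=0$ on every wall. So every wall is locally a product $\mathbb R^{1+d}\times\Gamma$, and is involutive. We call $\Gamma\subset\mathbb R^d$ a *wall of $g$*. Its normal space $N_p\Gamma$ is parallel to the face $\mathcal D(p)$. We denote by $\mathrm{II}_p$ its second fundamental form, and by $\perp$ the projection on $N_p\Gamma$.

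**Theorem 6.1.** *Assume Hypothesis 2 with $f_0=g(\xi)$ and $h\in\mathcal G$. There are data for which $\mathcal F$ has no minimizer if and only if there exist a point $z$, a point $p$ of a wall $\Gamma$ of $g$ of positive order, and $\xi\in\operatorname{ri}\mathcal D(p)$ with $g(\xi)>\overline g(\xi)$, such that at $z$*
$$h_u\in T_p\Gamma,\qquad h_{uu}\text{ is positive definite on }N_p\Gamma,\qquad(h_{xu}+h_{uu}\xi)^\perp=\mathrm{II}_p(h_u,h_u). \tag{6.1}$$
*The "if" part requires only Hypothesis 1.*

*Proof.* Take $n=n(p)$. Then $\omega_i=h_u\cdot\nabla n_i$ and $K_{ij}=h_{uu}[\nabla n_i,\nabla n_j]$. So (B1) and (B2) are the first two conditions in (6.1). The velocity $\bar\xi$ is the point of the affine hull of the face for which $\omega$ has zero derivative along $(1,\bar\xi,h_u)$, that is,
$$(h_{xu}+h_{uu}\bar\xi)\cdot\nabla n_i+D^2n_i[h_u,h_u]=0,\qquad i=1,\dots,k.$$
Since $\mathrm{II}_p(v,v)\cdot\nabla n_i=-D^2n_i[v,v]$ for tangent $v$, this is the third condition. Theorems 4.4 and 5.6 conclude the proof. ∎

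This explains the role of the two assumptions of [22]. In the diagonal case $g=\sum_ig_i(\xi_i)$, the walls are flat and their normal spaces are spanned by coordinate vectors. The first condition in (6.1) then forces some $h_{u_i}$ to vanish, so it fails whenever all $h_{u_i}$ have a strict sign. For analytic $g$ and generic $h$, both assumptions can be replaced by the requirement that (6.1) has no solution, and by nothing weaker.

The diagonal assumption cannot simply be deleted. Take
$$g(\xi)=\big((\xi_1-\xi_2)^2-1\big)^2+(\xi_1+\xi_2)^2,\qquad h(u)=e^{u_1}+e^{u_2}.$$
The potential is strictly increasing in each component. The line $\Gamma=\{p_1=p_2\}$ is a wall of $g$, and (6.1) holds with $u=p=\xi=0$. By Theorem 4.4, the minimum is not attained for a nonempty open set of data.

## References

[1] A. Agrachev and J.-P. Gauthier, On the subanalyticity of Carnot–Carathéodory distances. *Ann. Inst. Henri Poincaré Anal. Non Lin.* **18** (2001) 359–382.

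[2] A.A. Agrachev and M. Motta, Second order optimality conditions for piecewise regular extremals in optimal control. Preprint arXiv:2607.10434 (2026).

[3] B. Bonnard and I. Kupka, Generic properties of singular trajectories. *Ann. Inst. Henri Poincaré Anal. Non Lin.* **14** (1997) 167–186.

[4] A. Cellina and G. Colombo, On a classical problem of the calculus of variations without convexity assumptions. *Ann. Inst. Henri Poincaré Anal. Non Lin.* **7** (1990) 97–106.

[5] L. Cesari, An existence theorem without convexity conditions. *SIAM J. Control* **12** (1974) 319–331.

[6] Y. Chitour, F. Jean and E. Trélat, Genericity results for singular curves. *J. Differential Geom.* **73** (2006) 45–73.

[7] F.C. Chittaro and G. Stefani, Minimum-time strong optimality of a singular arc: the multi-input non involutive case. *ESAIM: COCV* **22** (2016) 786–810.

[8] F.H. Clarke and R.B. Vinter, Regularity properties of solutions to the basic problem in the calculus of variations. *Trans. Amer. Math. Soc.* **289** (1985) 73–98.

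[9] P.A.M. Dirac, Generalized Hamiltonian dynamics. *Canad. J. Math.* **2** (1950) 129–148.

[10] L. van den Dries and C. Miller, Geometric categories and o-minimal structures. *Duke Math. J.* **84** (1996) 497–540.

[11] I. Ekeland and R. Temam, Convex Analysis and Variational Problems. North-Holland, Amsterdam (1976).

[12] N. Fusco, P. Marcellini and A. Ornelas, Existence of minimizers for some nonconvex one-dimensional integrals. *Portugal. Math.* **55** (1998) 167–185.

[13] B.S. Goh, Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* **4** (1966) 716–731.

[14] D.H. Jacobson and J.L. Speyer, Necessary and sufficient conditions for optimality for singular control problems: a limit approach. *J. Math. Anal. Appl.* **34** (1971) 239–266.

[15] H.J. Kelley, R.E. Kopp and H.G. Moyer, Singular extremals, in *Topics in Optimization*. Academic Press, New York (1967) 63–101.

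[16] R. Mañé, Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity* **9** (1996) 273–310.

[17] E.J. McShane, Relaxed controls and variational problems. *SIAM J. Control* **5** (1967) 438–485.

[18] B.S. Mordukhovich, Existence theorems in nonconvex optimal control, in *Calculus of Variations and Optimal Control* (Haifa, 1998). Chapman & Hall/CRC, Boca Raton.

[19] A.P. Morse, The behavior of a function on its critical set. *Ann. of Math.* **40** (1939) 62–70.

[20] J.-P. Raymond, Existence theorems in optimal control problems without convexity assumptions. *J. Optim. Theory Appl.* **67** (1990) 109–132.

[21] H.J. Sussmann, A weak regularity theorem for real analytic optimal control problems. *Rev. Mat. Iberoamericana* **2** (1986) 307–317.

[22] S. Zagatti, Diagonal non-semicontinuous variational problems. *ESAIM: COCV* **24** (2018) 1333–1343.

[23] S. Zagatti, The minimum problem for one-dimensional non-semicontinuous functionals. *Calc. Var. Partial Differential Equations* **61** (2022), doi:10.1007/s00526-021-02138-8.

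[24] A.J. Zaslavski, Generic existence of solutions of nonconvex optimal control problems. *Abstr. Appl. Anal.* **2005** (2005), no. 4.
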